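# Counting and Locating All Local Minima of Generalized Linear Fractional Programs with Random Numerator Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sum of two linear ratios can have exponentially many strict local minima on a polytope. This paper shows that the phenomenon disappears when the constant terms of the numerators are random. Suppose that the numerators are scaled to lie in $[-1,1]$, and that their constants receive independent perturbations in $[-1,1]$ with densities at most $\phi$. Nothing else is perturbed. Let the linear parts of the denominators have fixed rank $k$; the number of ratios is arbitrary. Then, for rational data on a polytope, the expected numbers of strict local minima and of stationary values are polynomial in the input length and $\phi$. On any compact convex set, the denominators of all stationary points are described to relative accuracy $\epsilon$ by a list of expected size $O((\phi\log(1/\epsilon))^k)$. The hidden factor depends on the number of ratios and, polylogarithmically, on the ranges of the data, but not on the dimension. The order in $\phi$ and $\epsilon$ is optimal. On a polytope, a branch and prune algorithm computes such a list with an expected number of convex subproblems polynomial in the input length, $\phi$ and $\log(1/\epsilon)$.**

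***Index Terms*—Generalized linear fractional programming; Local minima; Smoothed analysis; Pruning technique; Central path.**

## I. Introduction

We study the generalized linear fractional programming problem

$$\text{GLFP}\quad\left\{\begin{array}{ll}\min & \Phi(x)=\displaystyle\sum_{i=1}^p\delta_i\frac{n_i(x)+\gamma_i}{d_i(x)}\\ \text{s.t.} & x\in D,\end{array}\right.$$

where $n_i(x)=c_i^Tx+c_{i0}$, $d_i(x)=e_i^Tx+f_i$, the weights $\delta_i\ne0$ have either sign, and $D\subset R^n$ is a compact convex set on which every $d_i$ is positive. The main case is a polytope $D=\{x\mid Ax\le b\}$ with $m$ inequalities. Passing to the affine hull, we assume $\operatorname{int}D\neq\emptyset$. The rank of $e_1,\dots,e_p$ is denoted by $k$, and we assume $k\ge1$. Always $k\le p$.

Zhang, Li and Liu [1] motivate global methods for GLFP by its many local optima. They solve it by linear relaxation, branching and pruning. On test problems whose coefficients, including the numerator constants, are drawn uniformly, their method needs few iterations. This raises two questions. How many local optima does a typical instance have? Can a pruning rule provably isolate all of them?

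Earlier work concentrates on finding one global solution. For $p=1$, a change of variables gives a linear program [2]. For $p=2$, a parametric simplex method is available [3], but the problem is already NP-hard [4]. Freund and Jarre [5] reduce sums of ratios to the minimization of a value function of $p$ variables, and many branch and bound methods search a space of this kind; see, for example, [6]. For fixed $p$ and positive terms, there are approximation schemes with cost polynomial in $1/\epsilon$ [7], [8]. These results do not limit the number of local optima. Counting face by face gives only an exponential bound, and Example 1 below shows that this is unavoidable in the worst case.

Random perturbations have been studied for other problems. Generic perturbations make optimality conditions nondegenerate [9], which is a qualitative statement. Expected numbers of local minima have been bounded for polynomials whose coefficients are all Gaussian [10]. In the smoothed model of Spielman and Teng [11], the closest result known to us is due to Kelner and Nikolova [12]. They randomly rotate a quasiconcave objective of fixed rank and count the vertices of a projection of an integral polytope. That argument does not apply here. Local minimizers of GLFP need not be vertices, and changing the constants $\gamma_i$ only translates the relevant projection, which keeps all its vertices.

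Our model is the following.

**Assumption A.** We have $|n_i(x)|\le1$ on $D$. The constants $\gamma_1,\dots,\gamma_p$ are independent, take values in $[-1,1]$, and have densities at most $\phi$.

The first condition fixes the unit in which the noise is measured, since a scale factor can be moved into $\delta_i$. For instance, $\gamma_i$ may be uniform on an interval of length $1/\phi$. Necessarily $\phi\ge1/2$.

A point $x\in D$ is *stationary* if $\nabla\Phi(x)^T(x'-x)\ge0$ for all $x'\in D$. Every local minimizer is stationary. Write $d=(d_1,\dots,d_p)$ and

$$S_\gamma=\{d(x)\mid x\text{ is stationary}\}.$$

On a slice $d(x)=\text{const}$ the function $\Phi$ is affine, and a stationary point minimizes it there. So $\Phi$ is constant on the segment between two stationary points with equal denominators. Hence $|S_\gamma|$ bounds both the number of stationary values and the number of strict local minimizers.

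For $0<\epsilon\le1/2$, an *$\epsilon$-list* is a finite subset of $R^p$ that contains, for every stationary $x$, a vector $\tau$ with $|\tau_i-d_i(x)|\le\epsilon d_i(x)$ for all $i$. Let $N_\epsilon$ be the least size of an $\epsilon$-list. Finally, put

$$\kappa=\max_{i,\;x,x'\in D}\frac{d_i(x)}{d_i(x')},\qquad \chi=\max_{i,j,\;x,x'\in D}\frac{|\delta_i|/d_i(x)}{|\delta_j|/d_j(x')},\qquad \Lambda=\ln\frac{2p\chi}{\epsilon}.$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Under Assumption A, this paper proves the following.

1. For every compact convex $D$, we have $\mathbb E N_\epsilon\le(Cp^{7/2}\phi\Lambda\ln2\kappa)^k$. Neither $n$ nor $m$ appears (Theorem 4).
2. For a polytope, a branch and prune algorithm computes an $\epsilon$-list. For fixed $k$, its expected number of convex subproblems is polynomial in $m,p,\phi$ and $\Lambda$ (Theorem 4).
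3. For fixed $k$ and rational data on a polytope, $\mathbb E|S_\gamma|$ is polynomial in the input length and $\phi$ (Theorem 5). To our knowledge, this is the first polynomial bound on the expected number of strict local minima of a sum of ratios over an arbitrary rational polytope, even for $p=2$.
4. The order $(\phi\ln(1/\epsilon))^k$ is attained with $p=k+1$, for $\phi\ge50$ and $\epsilon\le\phi^{-2}$ (Theorem 6).

As in [5], we fix the denominators and study the resulting value function. If it were a difference of convex functions with bounded gradients, a change of variables would count its stationary points. This can fail: its derivative may have unbounded variation (Example 2). We show instead that the Hessian of a smoothed value function is dominated by the derivative of a sum of bounded *monotone maps*, one for each scale of a central path. The logarithm counts these scales.

Section II constructs the smoothed relaxation and proves the curvature estimate. Section III gives the pruning technique. Section IV presents the algorithm and the counting theorems. Section V contains the examples and the lower bound.

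## II. Smooth relaxation problem

We first normalize the denominators. Cut $D$ by the hyperplanes $d_i(x)=2^j\min_Dd_i$, $1\le j\le\log_2\kappa$. Their normals span a space of dimension at most $k$. So they produce at most $(1+p\log_2\kappa)^k$ closed pieces with nonempty interior, and these pieces cover $D$. A stationary point of $D$ is stationary in every piece that contains it.

We treat each piece separately and call it $D$ again. After dividing $d_i$ and $\delta_i$ by a common positive number, and then rescaling $\Phi$, we have

$$1\le d_i(x)\le2\ \text{ on }D,\qquad\sum_i|\delta_i|=1,\qquad|\delta_i|\ge\frac1{2p\chi}.\tag{1}$$

Write $e_i=E^Ta_i$, where $E\in R^{k\times n}$ and the vectors $a_i$ span $R^k$. For $t\in R^k$ let $\tau_i=\tau_i(t)=a_i^Tt+f_i$, so that $d_i(x)=\tau_i(Ex)$. Define the compact convex sets

$$\Omega=\{t\mid0.8\le\tau_i\le2.2\ \ \forall i\},\qquad\Omega'=\{t\mid0.9\le\tau_i\le2.1\ \ \forall i\}.$$

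On $\Omega$ we have $1/5\le\tau_i^{-2}\le2$ and $2\tau_i^{-3}\le4$.

We relax the equations $d_i(x)=\tau_i$ with bounded multipliers. For $y=(x,v)\in Y=D\times[-2,2]^p$, let

$$\mathcal L(t,y)=\sum_i\delta_i\Big[\frac{n_i(x)}{\tau_i}+v_i\big(\tau_i-d_i(x)\big)\Big].$$

Let $B_D$ be a self-concordant barrier for $D$, and let $B_V(v)=-\sum_i\ln(4-v_i^2)$. Then $B(y)=B_D(x)+B_V(v)$ is a self-concordant barrier for $Y$, with some parameter $\nu\ge2p$. For $t\in\Omega$ and $0<\mu\le1$, the smooth relaxation problem is

$$\text{SRP}(t,\mu)\qquad\min_x\max_v\ \mathcal L(t,y)+\mu B_D(x)-\mu B_V(v).$$

The inner maximum is separable, and the outer problem is a strictly convex barrier problem. There is a unique saddle point $y=y_\mu(t)\in\operatorname{int}Y$. It does not depend on $\gamma$.

At this point put $H=\nabla^2B(y)$ and $\|z\|=(z^THz)^{1/2}$, and let $\|\cdot\|_*$ be the dual norm. We use four standard facts about self-concordant barriers [13], [14, Sections 4.1–4.2].

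- (B1) If $\|z\|\le1$, then $y+z\in Y$.
- (B2) $\pm\nabla^3B(y)[z]\preceq2\|z\|H$.
- (B3) $\|\nabla B(y)\|_*\le\sqrt\nu$.
- (B4) For $y'\in Y$, $\nabla B(y)^T(y'-y)\le\nu$. If the left side is nonnegative, then $\|y'-y\|\le3\nu$.

By (B1), (1) and Assumption A, every $z=(z_x,z_v)$ satisfies

$$|c_i^Tz_x|\le\|z_x\|,\qquad|e_i^Tz_x|\le\tfrac12\|z_x\|,\qquad|(z_v)_i|\le2\|z_v\|.\tag{2}$$

Let $J=\operatorname{diag}(I_n,-I_p)$. Since $H$ is block diagonal, $J$ preserves both norms. The saddle point solves

$$\nabla_y\mathcal L(t,y)+\mu J\nabla B(y)=0.\tag{3}$$

The matrix $W=\nabla^2_{yy}\mathcal L$ is constant and has zero diagonal blocks, so $JW$ is skew-symmetric. The Jacobian of (3) in $y$ is the symmetric matrix $M=W+\mu JH$. It satisfies

$$z^TJMz=\mu\|z\|^2,\qquad\text{and hence}\qquad\mu\|z\|\le\|Mz\|_*.\tag{4}$$

By the implicit function theorem, $y_\mu(t)$ is twice continuously differentiable. The mixed derivative $R=\nabla^2_{yt}\mathcal L$ depends only on $t$:

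$$Rh=\Big(-\sum_i\delta_i\tau_i^{-2}(a_i^Th)c_i,\ \ \big(\delta_ia_i^Th\big)_{i=1}^p\Big).$$

We use the following matrices, with a subscript $\mu$ when needed:

$$\begin{aligned}&Z=\partial y/\partial t=-M^{-1}R,&&G=\mu Z^THZ,\\&Q=R^TZ=-R^TM^{-1}R=-Z^TMZ,&&\Theta=4\textstyle\sum_i|\delta_i|a_ia_i^T,\\&\Gamma=\textstyle\sum_ia_ia_i^T,&&P=G+\Theta+\mu\Gamma,\\&T=P+QP^{-1}Q.\end{aligned}$$

None of them depends on $\gamma$. Up to a term between $-\Theta$ and $\Theta$, the matrix $Q$ is the Hessian of the value of SRP. It can be far larger than $G$. Let $K_\mu$ be the zonotope $\sum_i(|\delta_i|+\mu)[-a_i,a_i]$, and write $\operatorname{Sym}X=(X+X^T)/2$.

The first lemma bounds $G$ by the derivative of a bounded monotone map.

**Lemma 1.** With $(x,v)=y_\mu(t)$, define

$$u_\mu(t)=\sum_i\Big[\delta_i\Big(v_i+\frac{n_i(x)}{\tau_i^2}\Big)+4|\delta_i|\Big(\tau_i-\frac32\Big)\Big]a_i.$$

Then $u_\mu(\Omega)\subseteq7K_0$ and $\operatorname{Sym}(\partial u_\mu/\partial t)\succeq G_\mu$.

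**Proof.** The coefficient of $a_i$ is at most $(2+2+2.8)|\delta_i|$ in absolute value. For $h\in R^k$, differentiation gives

$$h^T\frac{\partial u_\mu}{\partial t}h=-(JRh)^TZh-\sum_i\frac{2\delta_in_i(x)}{\tau_i^3}(a_i^Th)^2+h^T\Theta h.$$

The last two terms have a nonnegative sum. Since $R=-MZ$, the first term equals $\mu\|Zh\|^2=h^TGh$ by (4). ∎

The second lemma shows that $G$ controls the change of $Q$ along the central path.

**Lemma 2.** For $t\in\Omega$, we have $\pm Q_1\preceq2G_1$ and $\pm\mu\,\partial_\mu Q_\mu\preceq3\sqrt\nu\,G_\mu$.

**Proof.** By (1) and (2),

$$|z^TWz|=2\Big|\sum_i\delta_i(z_v)_i\,e_i^Tz_x\Big|\le2\|z_v\|\|z_x\|\le\|z\|^2.$$

So $|z^TMz|\le2\|z\|^2$ when $\mu=1$. Taking $z=Zh$ proves the first claim.

Differentiating (3) in $\mu$ gives $M\partial_\mu y=-J\nabla B$. Also $\partial_\mu M=JH+\mu J\nabla^3B[\partial_\mu y]$. From (4), (B3) and (B2) we obtain

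$$\mu\|\partial_\mu y\|\le\sqrt\nu,\qquad\|(\partial_\mu M)z\|_*\le(1+2\sqrt\nu)\|z\|\le3\sqrt\nu\|z\|.\tag{5}$$

Because $R$ does not depend on $\mu$, we have $\partial_\mu Q=Z^T(\partial_\mu M)Z$. The second claim follows. ∎

**Theorem 1.** For $0<\mu\le1$,

$$\int_\Omega\sqrt{\det P_\mu\det T_\mu}\;dt\le\Big(48\sqrt\nu\,\ln\frac e\mu\Big)^k\operatorname{vol}K_\mu.$$

**Proof.** Define

$$U(t)=\sum_i(4|\delta_i|+\mu)\Big(\tau_i-\frac32\Big)a_i+u_\mu(t)+2u_1(t)+3\sqrt\nu\int_\mu^1u_s(t)\frac{ds}s,$$

and let $\Sigma=\operatorname{Sym}(\partial U/\partial t)$. The first sum lies in $3K_\mu$. By Lemma 1,

$$U(\Omega)\subseteq24\sqrt\nu\,\ln(e/\mu)\,K_\mu,\qquad\Sigma\succeq P_\mu+2G_1+3\sqrt\nu\int_\mu^1G_s\frac{ds}s.$$

Thus $\Sigma\succeq P_\mu\succ0$. Since $Q_\mu=Q_1-\int_\mu^1\partial_sQ_s\,ds$, Lemma 2 also gives $\Sigma\succeq\pm Q_\mu$.

Let $\mathrm i=\sqrt{-1}$. We have $T=(P+\mathrm iQ)P^{-1}(P-\mathrm iQ)$, and $\Sigma^{-1/2}(P+\mathrm iQ)\Sigma^{-1/2}$ has spectral norm at most 2. Therefore

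$$\sqrt{\det P\det T}=|\det(P+\mathrm iQ)|\le2^k\det\Sigma\le2^k\det\frac{\partial U}{\partial t}.$$

The last step is the Ostrowski–Taussky inequality, which holds because $\det(I+X)\ge1$ for real skew-symmetric $X$.

Since $\Sigma\succ0$ and $\Omega$ is convex, $U$ is strictly monotone and hence injective. So the integral of its Jacobian equals $\operatorname{vol}U(\Omega)$, and the theorem follows. ∎

## III. Pruning technique

Pruning by objective values, as in [1], discards nonglobal minima. To keep them, we test a gradient, in the spirit of the monotonicity test of interval methods [15].

For $t\in\Omega$, define a norm and a *cell* by

$$|h|_{t,\mu}^2=\frac{h^TP_\mu(t)h}\mu=\|Zh\|^2+\frac{h^T\Theta h}\mu+h^T\Gamma h,\qquad\mathcal E_\mu(t)=\Big\{t'\;\Big|\;|t'-t|_{t,\mu}\le\frac1{10}\Big\}.$$

Since $|a_i^Th|\le|h|_{t,\mu}$, a cell with center in $\Omega'$ lies in $\Omega$. With $(x,v)=y_\mu(t)$, the residual and its size are

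$$r_\mu(t)=\sum_i\delta_i\Big(v_i-\frac{n_i(x)+\gamma_i}{\tau_i^2}\Big)a_i,\qquad\varrho_\mu(t)=\Big(\frac{r^TT^{-1}r}\mu\Big)^{1/2}.$$

The least-norm formula for a linear system gives

$$\varrho_\mu(t)^2=\min\big\{|h_1|_{t,\mu}^2+|h_2|_{t,\mu}^2\;\big|\;r=Ph_1+Qh_2\big\}.\tag{6}$$

Moreover,

$$\frac{\partial r}{\partial t}-Q=\sum_i\frac{2\delta_i(n_i(x)+\gamma_i)}{\tau_i^3}a_ia_i^T\quad\text{lies between }-2\Theta\text{ and }2\Theta.\tag{7}$$

**Lemma 3.** Let $t,t'\in\Omega$ and $t'\in\mathcal E_\mu(t)$. Let $\mu^+=\mu\,e^{-1/(6\sqrt\nu)}$.

(i) The norms $|\cdot|_{t,\mu}$ and $|\cdot|_{t',\mu}$ agree within a factor 2.

(ii) $\varrho_\mu(t)\le16\varrho_\mu(t')+1$.

(iii) The norms $|\cdot|_{t,\mu}$ and $|\cdot|_{t,\mu^+}$ agree within a factor 2.

**Proof.** Put $h=t'-t$. A dot denotes the derivative along $t+sh$, $0\le s\le1$, and for the moment $|\cdot|$ is the norm at the current point. By (B2), (2) and the Cauchy–Schwarz inequality,

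$$\|\dot Mz\|_*\le2\mu|h|\|z\|,\qquad\|\dot Rw\|_*\le4\sum_i|\delta_i||a_i^Th||a_i^Tw|\le\mu|h||w|.$$

Since $M\dot Z=-\dot R-\dot MZ$, inequality (4) gives $\|\dot Zw\|\le3|h||w|$. Hence

$$\Big|\frac d{ds}|w|^2\Big|=\big|2(Zw)^TH\dot Zw+(Zw)^T\dot HZw\big|\le8|h||w|^2,$$

$$|w^T\dot Qw|=\big|2(\dot Rw)^TZw+(Zw)^T\dot MZw\big|\le4\mu|h||w|^2.$$

Taking $w=h$ shows that $1/|h|$ changes at rate at most 4. It starts at 10 or more, so $|h|\le1/6$ on the whole segment. Thus $\ln|w|$ changes by at most $2/3<\ln2$, which proves (i). Integrating the second estimate now gives

$$\pm\big(Q(t+sh)-Q(t)\big)\preceq3P(t).\tag{8}$$

For (ii), let $P$, $Q$ and $|\cdot|$ refer to the point $t$. By (7) and (8),

$$r(t')=r(t)+Qh+Ph_3,\qquad|h_3|\le5|h|\le\tfrac12.$$

By (6) and (i), we can write $r(t')=P(t')h_1+Q(t')h_2$ with $|h_1|,|h_2|\le2\varrho(t')$. In the norm $|\cdot|$, the operators $P^{-1}P(t')$ and $P^{-1}(Q(t')-Q)$ have norms at most 4 and 3. Therefore

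$$r(t)=Ph_4+Q(h_2-h),\qquad|h_4|\le14\varrho(t')+\tfrac12,$$

and (6) gives (ii).

For (iii), the identity $M\partial_\mu Z=-(\partial_\mu M)Z$, together with (4) and (5), gives $\mu\|\partial_\mu Zw\|\le3\sqrt\nu\|Zw\|$. Also $\pm\mu\partial_\mu H\preceq2\sqrt\nu H$. Hence $\big|\mu\partial_\mu|w|^2\big|\le8\sqrt\nu|w|^2$. Between $\mu$ and $\mu^+$, the quantity $\ln|w|$ again changes by at most $2/3$. ∎

**Theorem 2.** If $t\in\Omega'$ and $\varrho_\mu(t)>81\nu$, then no stationary point $x^*$ has $Ex^*\in\mathcal E_\mu(t)$.

**Proof.** Let $x^*$ be stationary and $t^*=Ex^*$. By Lemma 3(ii), it suffices to show that $\varrho_\mu(t^*)\le5\nu$.

Put $v_i^*=(n_i(x^*)+\gamma_i)/d_i(x^*)^2\in[-2,2]$ and $y^*=(x^*,v^*)$. Let $y=y_\mu(t^*)$ and $z=y^*-y$. The vector

$$g=J\nabla_y\mathcal L(t^*,y^*)=(\nabla\Phi(x^*),0)$$

satisfies $g^T(y'-y^*)\ge0$ for all $y'\in Y$. By (3), $JWz=g+\mu\nabla B(y)$. As $JW$ is skew-symmetric,

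$$\mu\nabla B(y)^Tz=-g^Tz\ge0.$$

So (B4) gives $\|z\|\le3\nu$ and $-g^Tz\le\mu\nu$. For $\|z'\|\le1$, fact (B1) allows the choice $y'=y-z'$, which yields $g^Tz'\le-g^Tz$. Hence $\|g\|_*\le\mu\nu$, and

$$\|Mz\|_*=\|g+\mu\nabla B(y)+\mu Hz\|_*\le5\mu\nu.$$

The expression defining $r$ is affine in $y$, has derivative $R^T$, and vanishes at $y^*$. Thus $r_\mu(t^*)=-R^Tz=Z^TMz$, and

$$|r_\mu(t^*)^Th|\le5\mu\nu\,|h|_{t^*,\mu}\qquad\text{for all }h.$$

This means $r^TP^{-1}r\le25\nu^2\mu$. Since $T\succeq P$, we get $\varrho_\mu(t^*)\le5\nu$. ∎

The next theorem shows that few separated cells pass this test.

**Theorem 3.** Let $\mathcal T\subset\Omega'$ be a finite set, possibly depending on $\gamma$, on which $\varrho_\mu\le81\nu$. Suppose that the ellipsoids $\{t'\mid|t'-t|_{t,\mu}\le1/100\}$, $t\in\mathcal T$, are disjoint. Under Assumption A,

$$\mathbb E|\mathcal T|\le\Big(Cp\,\nu^{3/2}\phi\ln\frac e\mu\Big)^k.$$

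**Proof.** Let $\beta_k$ be the volume of the Euclidean unit ball. If $t'$ lies in the ellipsoid of $t\in\mathcal T$, then $t\in\mathcal E_\mu(t')$ by Lemma 3(i). So $\varrho_\mu(t')\le1300\nu$ by Lemma 3(ii). Comparing volumes with Lemma 3(i), we obtain

$$|\mathcal T|\,\beta_k\,200^{-k}\le\int_\Omega\mathbf 1[\varrho_\mu(t)\le1300\nu]\;\mu^{-k/2}\sqrt{\det P}\;dt.\tag{9}$$

Choose a set $I$ of $k$ indices that maximizes $\Delta=\big|\det\big((|\delta_i|+\mu)a_i\big)_{i\in I}\big|$. The volume formula for zonotopes gives $\operatorname{vol}K_\mu\le(2p)^k\Delta$.

Fix $t\in\Omega$. Let $\xi_i$, $i\in I$, be uniform on $[-1,1]$, independent of each other and of $\gamma$. Put

$$\tilde r=r_\mu(t)-\sum_{i\in I}\mu\xi_i\tau_i^{-2}a_i.$$

Since $T\succeq\mu a_ia_i^T$, each added term has length at most 2 in the norm defining $\varrho$. As $2k\le\nu$, the event $\varrho_\mu(t)\le1300\nu$ puts $\tilde r$ in a fixed ellipsoid of volume $\beta_k(1301\nu)^k\mu^{k/2}\sqrt{\det T}$.

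Condition on $\gamma_i$, $i\notin I$. Then $\tilde r$ is a constant vector minus $\sum_{i\in I}(\delta_i\gamma_i+\mu\xi_i)\tau_i^{-2}a_i$. The variables $\delta_i\gamma_i+\mu\xi_i$ are independent, with densities at most

$$\min\Big\{\frac\phi{|\delta_i|},\frac1{2\mu}\Big\}\le\frac{2\phi}{|\delta_i|+\mu}.$$

So $\tilde r$ has density at most $(10\phi)^k/\Delta$, and

$$\Pr[\varrho_\mu(t)\le1300\nu]\le\beta_k(C\nu\phi)^k\mu^{k/2}\sqrt{\det T}\,/\Delta.$$

Take expectations in (9) and apply Theorem 1. ∎

## IV. Algorithm and its convergence

### A. Branching rule

The cells are ellipsoids whose shapes change with $t$ and $\mu$, so we refine them by nets. Similar hierarchies of ellipsoids are used to approximate convex bodies [16].

Consider a ball of radius $\rho$ in a Euclidean norm on $R^k$, and let $\rho'\le\rho$. Take orthonormal coordinates at its center. The *net of mesh $\rho'$* consists of the points of the ball whose coordinates are multiples of $\rho'/\sqrt k$. Rounding toward the center shows that every point of the ball is within $\rho'$ of the net. By volume comparison, the net has at most $(C\rho/\rho')^k$ points.

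To branch on $\mathcal E_\mu(t)$, we take its net of mesh $1/160$ in the norm $|\cdot|_{t,\mu}$.

### B. Branch and prune algorithm

Cut $D$ into pieces as in Section II. Run the following steps on each normalized piece, and return the union of the outputs.

**Algorithm statement**

**Step 1.** Set $\mu=1$ and choose $x^0\in D$. In the norm $(h^T\Gamma h)^{1/2}$, take the ball of radius $\sqrt p$ about $Ex^0$. Let the candidates be its net of mesh $1/200$.

**Step 2.** Delete the candidates outside $\Omega'$. For each remaining candidate $t$, solve SRP$(t,\mu)$, and delete $t$ if $\varrho_\mu(t)>81\nu$.

**Step 3.** Set $\mathcal T=\emptyset$ and scan the remaining candidates. Add a candidate $t'$ to $\mathcal T$ unless some $t''\in\mathcal T$ has $|t'-t''|_{t'',\mu}\le1/20$.

**Step 4.** If $\mu\le\epsilon^2\min_i|\delta_i|$, output the vectors $\tau(t)$, $t\in\mathcal T$, in the original scale, and stop.

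**Step 5.** Branch on $\mathcal E_\mu(t)$ for each $t\in\mathcal T$, and let the resulting points be the new candidates. Replace $\mu$ by $\mu^+$ and return to Step 2.

### C. Convergence analysis

**Theorem 4.** For every $\gamma\in[-1,1]^p$ and numerators with $|n_i|\le1$ on $D$, the algorithm returns an $\epsilon$-list. Under Assumption A, the following hold.

(i) For every compact convex $D$,

$$\mathbb EN_\epsilon\le\big(Cp^{7/2}\phi\Lambda\ln2\kappa\big)^k.$$

(ii) For a polytope with $m$ inequalities, use the logarithmic barrier and put $\nu=m+4p$. The expected number of convex subproblems solved is at most

$$\sqrt\nu\,\Lambda\,\big(Cp^2\nu^{3/2}\phi\Lambda\ln2\kappa\big)^k.$$

**Proof.** Fix a piece and a stationary point $x^*$ in it, and let $t^*=Ex^*$. We claim that whenever Step 2 begins, some candidate $t'\in\Omega$ satisfies

$$|t^*-t'|_{t',\mu}\le1/40.\tag{10}$$

For $\mu=1$, inequalities (2) and (4) give $\|Zh\|\le\|Rh\|_*\le4\max_i|a_i^Th|$. So $|h|_{t,1}^2\le21h^T\Gamma h$ on $\Omega$. By (1), the point $t^*$ lies in the ball of Step 1. A nearest net point lies in $\Omega$ and satisfies (10).

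Suppose that (10) holds. Then $t'\in\Omega'$, and $t'$ survives Step 2 by Theorem 2. After Step 3, some $t''\in\mathcal T$, possibly $t'$ itself, has $|t'-t''|_{t'',\mu}\le1/20$. By Lemma 3(i),

$$|t^*-t''|_{t'',\mu}\le\tfrac1{20}+\tfrac2{40}=\tfrac1{10}.\tag{11}$$

Step 5 therefore produces a candidate in $\mathcal E_\mu(t'')$ within $1/160$ of $t^*$, in the norm $|\cdot|_{t'',\mu}$. Parts (i) and (iii) of Lemma 3 turn this into (10) for $\mu^+$. This proves the claim.

At termination, (11) gives $4|\delta_i|\,(\tau_i(t'')-d_i(x^*))^2\le\mu/100$. Hence $|\tau_i(t'')-d_i(x^*)|\le\epsilon\le\epsilon d_i(x^*)$, and the output is an $\epsilon$-list.

We next check the disjointness required in Theorem 3. Suppose that the ellipsoids of radius $1/100$ about two points $t'',t'\in\mathcal T$ meet, where $t''$ was added first. Applying Lemma 3(i) twice, through a common point, gives $|t'-t''|_{t'',\mu}\le1/100+4/100$. This contradicts Step 3.

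By (1), $\ln(e/\mu)\le C\Lambda$ throughout. So in every round

$$\mathbb E|\mathcal T|\le(Cp\nu^{3/2}\phi\Lambda)^k,\tag{12}$$

and there are at most $(Cp\ln2\kappa)^k$ pieces.

For (i), first replace $D$ by its image under $x\mapsto(n_i(x),d_i(x))_{i\le p}$, regarded in its affine hull. This leaves $S_\gamma$, $k$, $\kappa$ and $\chi$ unchanged, and the dimension becomes at most $2p$. Every convex body of dimension $q$ has a self-concordant barrier with parameter $O(q)$ [13, Theorem 2.5.1]. So we may take $\nu\le Cp$ in (12).

For (ii), each piece has at most $m+2p$ inequalities, so $\nu=m+4p$ is a valid parameter. There are at most $C\sqrt\nu\Lambda$ rounds. The first has at most $(C\sqrt p)^k$ candidates. Each later round has at most $C^k|\mathcal T|$, where $\mathcal T$ comes from the preceding round. Now sum (12) over rounds and pieces. The pieces themselves are found by inserting the hyperplanes one at a time, with $O(p+(1+p\log_2\kappa)^{k+1})$ linear programs. This is within the bound because $\kappa\le\chi$. ∎

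Part (ii) counts subproblems solved exactly. The number of comparisons in Step 3 is at most quadratic in that count. The list may also contain vectors that approximate no stationary point.

The list yields an approximate global solution as well. For each listed $\tau$, minimize $\sum_i\delta_i(n_i(x)+\gamma_i)/\tau_i$ over the points $x\in D$ with $|\tau_i-d_i(x)|\le\epsilon d_i(x)$. On that set $|1/\tau_i-1/d_i(x)|\le2\epsilon/d_i(x)$. So the best of these linear programming solutions is within $8\epsilon\max_{x\in D}\sum_i|\delta_i|/d_i(x)$ of the optimum.

For rational data on a polytope, the accuracy parameter can be removed from the count. We use the following case of Renegar's quantifier elimination theorem [17]. Consider a formula with $s\ge2$ integer polynomials of degree and coefficient length at most $s$, one block of $l$ existential variables, and $l'$ free variables. It is equivalent to a Boolean combination of sign conditions on $s^{O(ll')}$ integer polynomials, of degree $s^{O(l)}$ and coefficient length $(s+l')s^{O(l)}$.

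**Theorem 5.** Fix $k$. Let $D=\{x\mid Ax\le b\}$, and let all data other than $\gamma$ be rational, of total binary length $L$. Under Assumption A, the set $S_\gamma$ is almost surely finite, and

$$\mathbb E|S_\gamma|\le\operatorname{poly}(L)\,(\phi\ln4\phi)^k,$$

where the polynomial depends only on $k$. The same bound holds for the expected numbers of strict local minimizers and of stationary values.

**Proof.** Below, $\operatorname{poly}$ denotes polynomials in $L$ that depend only on $k$. The extreme values of $d_i$ occur at vertices, so $\kappa$, $\chi$ and $\max_Dd_i$ are at most $2^{\operatorname{poly}}$.

The set $S_\gamma$ is semialgebraic. If it is infinite, it contains an arc, and then $\liminf_{\epsilon\to0}\epsilon N_\epsilon>0$. By Theorem 4(i) and Fatou's lemma, this has probability zero.

Work with the original data, and take as coordinates $t$ the values of $k$ denominators with independent linear parts. The condition $\tau(t)\in S_\gamma$ says that all $\tau_i>0$ and that there are $x\in D$ and $\pi\ge0$ with

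$$d(x)=\tau(t),\qquad\pi_j(Ax-b)_j=0\ \ \forall j,\qquad\sum_i\delta_i\Big(\frac{c_i}{\tau_i}-\frac{n_i(x)+\gamma_i}{\tau_i^2}e_i\Big)+A^T\pi=0.$$

Choose for each $j$ which factor of $\pi_j(Ax-b)_j$ vanishes. The system then defines a polyhedron in $(x,\pi)$ that contains no line, so it is solvable exactly when it has a vertex. Apply Cramer's rule to each possible basis. This expresses $\tau(t)\in S_\gamma$ as a disjunction of $2^{\operatorname{poly}}$ formulas $\Psi(t,\gamma)$. Each involves polynomially many integer polynomials of polynomial degree and coefficient length.

For each pair $\Psi,\Psi'$ and each $j\le k$, eliminate the $2k$ variables $t,t'$ from

$$\Psi(t,\gamma),\qquad\Psi'(t',\gamma),\qquad\theta=t_j-t_j'.$$

In total we obtain $2^{\operatorname{poly}}$ integer polynomials $h(\theta,\gamma)$, with degree and coefficient length at most some $q=\operatorname{poly}$.

Suppose that $S_\gamma$ is finite. Then each coordinate difference $\theta$ between two of its points is a root of some $h(\cdot,\gamma)\not\equiv0$. Otherwise all signs would be constant near $\theta$, and there would be infinitely many differences. In particular, $|S_\gamma|\le2^{\operatorname{poly}}$ almost surely.

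If $g(\gamma)$ is a nonzero integer polynomial of degree at most $q$, and $0<\eta\le1$, then

$$\Pr[\,|g(\gamma)|<\eta^q\,]\le2q\phi\eta.\tag{13}$$

To see this, factor $g$ over the complex numbers as a polynomial in $\gamma_p$. Given the other variables, each monic linear factor has modulus below $\eta$ with probability at most $2\phi\eta$. Repeat with the leading coefficient and $\gamma_{p-1}$, and so on. At most $q$ factors occur, and the last leading coefficient is a nonzero integer.

Apply (13) to every nonzero coefficient of every $h$, viewed as a polynomial in $\theta$. On $[-1,1]^p$ these coefficients are at most $2^{\operatorname{poly}}$ in absolute value. By Cauchy's root bound, except with probability $2^{\operatorname{poly}}\phi\eta$, all nonzero roots have modulus at least $\eta^q2^{-\operatorname{poly}}$. Distinct points of $S_\gamma$ are then at least this far apart in some coordinate.

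Choose $\eta=2^{-\operatorname{poly}}/\phi$ so that the exceptional event contributes at most 1 to $\mathbb E|S_\gamma|$. Then choose $\epsilon$, with $\ln(1/\epsilon)\le\operatorname{poly}\cdot\ln4\phi$, so that $2\epsilon\max_{i,x}d_i(x)$ is below the separation. Outside the exceptional event, each entry of an $\epsilon$-list serves at most one point of $S_\gamma$. Hence $\mathbb E|S_\gamma|\le1+\mathbb EN_\epsilon$, and Theorem 4(i) completes the proof. ∎

## V. Examples and a lower bound

The first example shows that Theorem 5 fails without the perturbation. It uses the known sawtooth representation of a parabola; see [18].

**Example 1.**

$$\begin{array}{ll}\min&\dfrac{1+3x_0-\sum_{j=1}^q4^{-j}x_j}{1+x_0}-(1+x_0)\\[2mm]\text{s.t.}&0\le x_j\le2x_{j-1},\quad x_j\le2-2x_{j-1},\quad j=1,\dots,q.\end{array}$$

Here $p=2$, $k=1$ and $\kappa=2$. Put $\psi(s)=s(1-s)$. The constraints give

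$$\psi(x_{j-1})\ge\psi(x_j/2)=\tfrac14\big(x_j+\psi(x_j)\big),$$

with equality exactly when $x_j=2\min\{x_{j-1},1-x_{j-1}\}$. Therefore

$$(1+x_0)\Phi(x)=\psi(x_0)-\sum_j4^{-j}x_j\ge4^{-q}\psi(x_q)\ge0.$$

The objective vanishes at exactly one point for each $x_0\in\{0,2^{-q},\dots,1\}$, and nowhere else. So there are $2^q+1$ strict local minimizers, while $L=O(q^2)$.

The second example shows that the logarithm in Theorem 4(i) is necessary.

**Example 2.** Let $N$ be a positive integer. Carry out the middle-thirds Cantor construction in each of $[0,1],\dots,[N-1,N]$. At level $j\ge0$ there are $N2^j$ closed *intervals* of length $3^{-j}$. Their open middle thirds are the *gaps* of level $j$. Let $w$ be the Cantor function on $[0,N]$: it is continuous and nondecreasing, $w(0)=0$, $w(N)=N$, and it grows by $2^{-j}$ on each interval of level $j$.

Let $g_j$ vanish outside the intervals of level $j$. On each of them, let $g_j$ interpolate linearly the values

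$$0,\quad(-1/2)^j,\quad-(-1/2)^j,\quad0$$

at the left end, the two trisection points and the right end. Put $g=\sum_jg_j$. This function is continuous, and $|g|\le2$.

On a gap of level $j$, the function $g$ is affine with slope

$$3\sum_{l<j}(-3/2)^l-6(-3/2)^j=\tfrac65-\tfrac{36}5(-3/2)^j.$$

So for odd $j$, it increases by at least $2\cdot2^{-j}$ across the gap.

**Lemma 4.** On every $[\xi,\xi']\subseteq[0,N]$, the function $g$ is uniformly within $76\,(w(\xi')-w(\xi))$ of an affine function.

**Proof.** If $[\xi,\xi']$ contains no interval of any level, then $g$ is affine on it. Otherwise let $l$ be the least level of an interval that it contains. Then $w(\xi')-w(\xi)\ge2^{-l}$. The terms $g_j$ with $j\ge l-1$ contribute at most $4\cdot2^{-l}$.

Let $j\le l-2$. Every breakpoint of $g_j$ is an endpoint of an interval of level $l-1$, and no such interval lies in $[\xi,\xi']$. So a breakpoint in $(\xi,\xi')$ is at distance less than $3^{1-l}$ from $\xi$ or $\xi'$. Breakpoints are at least $3^{1-l}$ apart, so there are at most two of these. The slope jumps by at most $9(3/2)^j$ at each. Hence $g_j$ is within $18(3/2)^j3^{1-l}$ of an affine function. These errors sum to at most $72\cdot2^{-l}$. ∎

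For $\theta\in[1/2,1]$, evaluate $g$ and $w$ at $N(2\theta-1)$, and define $F$, $\alpha$ and $\sigma$ by $F(1/2)=0$ and

$$F'(\theta)=\frac g{200N},\qquad\alpha(\theta)=\frac{g/2+152w+1}{200N},\qquad\sigma(\theta)=\frac{g/2-152w-1}{200N}.$$

Then $\alpha\ge0$, $|\sigma|\le0.77$ and $|F|\le0.005$. The instance is

$$\begin{array}{ll}\min&\dfrac{x_2+\gamma_1}{x_1}+x_3\\[2mm]\text{s.t.}&x\in D_1=\operatorname{conv}\Big\{\big(1/\theta,\ \sigma(\theta),\ F(\theta)-\theta\sigma(\theta)\big)\ \Big|\ \tfrac12\le\theta\le1\Big\}.\end{array}$$

On $D_1$ we have $1\le x_1\le2$ and $|x_2|,|x_3|\le1$.

**Theorem 6.** Let $k\ge1$, $\phi\ge50$ and $0<\epsilon\le\phi^{-2}$. There is an instance of GLFP on a polytope, satisfying Assumption A, with rank $k$, $p=k+1$, $\kappa\le2$ and $\chi\le2k$, such that

$$\mathbb EN_\epsilon\ge\big(c\,\phi\ln(1/\epsilon)\big)^k.$$

This holds even if the list need only serve local minimizers.

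**Proof.** Take $N=\lfloor\phi/50\rfloor$ in Example 2, and let $\gamma_1$ be uniform on $[-1/(100N),1/(100N)]$. By Lemma 4, the error of the trapezoidal rule satisfies

$$\Big|F(\theta')-F(\theta)-\frac{F'(\theta)+F'(\theta')}2(\theta'-\theta)\Big|\le\frac{152\,(w'-w)(\theta'-\theta)}{200N},$$

where $w$ and $w'$ are the values of the Cantor function at the two parameters. Consequently,

$$F(\theta')-F(\theta)\ge\big(\alpha(\theta)+\sigma(\theta')\big)(\theta'-\theta).$$

We also have $\alpha\ge0$ and $\theta'-\theta\ge-\theta^2(1/\theta'-1/\theta)$. So for each $\theta$, the linear inequality

$$x_3+\theta x_2\ge F(\theta)-\alpha(\theta)\,\theta^2\,(x_1-1/\theta)$$

holds on the generating curve, and hence on $D_1$. Taking $\theta=1/x_1$ gives $\Phi(x)\ge F(\theta)+\gamma_1\theta$, with equality on the curve. Thus every local minimum of $F(\theta)+\gamma_1\theta$ gives a local minimizer of $\Phi$ with $x_1=1/\theta$.

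Across a gap of odd level $j$, the derivative $F'$ increases through an interval of length at least $2^{-j}/(100N)$, contained in the range of $-\gamma_1$. So the gap contains a strict local minimum of $F(\theta)+\gamma_1\theta$ with probability at least $2^{-j-1}$. Each odd level therefore contributes at least $N/2$ in expectation.

Let $l=\lfloor\frac12\log_3(1/\epsilon)\rfloor$. In the coordinate $x_1$, distinct gaps of level at most $l$ are at least $3^{-l-1}/(2N)>4\epsilon$ apart. They therefore need distinct list entries. The expected number of these gaps that contain a local minimizer is at least

$$Nl/4\ge c\,\phi\ln(1/\epsilon).$$

To obtain a polytope, replace the curve by its points on a uniform grid of parameters. The inequality $\Phi\ge F(\theta)+\gamma_1\theta$ persists, with equality at the grid points. So, for each $\gamma_1$, a gap containing a strict local minimum still contains a local minimizer once the grid is fine enough. By Fatou's lemma, some grid retains at least half of the expectation.

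Finally, take the product of $k$ copies of this polytope, with independent constants, and add the objectives. Write the sum of the $k$ linear terms as one ratio with weight $k$ and denominator 1. Perturbing its numerator only adds a constant to $\Phi$. Tuples of local minimizers are local minimizers, and the expectations multiply by independence. ∎

For fixed $k$ and bounded $p>k$, $\kappa$ and $\chi$ as in Theorem 6, Theorems 4 and 6 give the exact order $(\phi\ln(1/\epsilon))^k$. Example 2 also shows that the exact count in Theorem 5 cannot extend to general convex bodies, since on $D_1$ the expected number of local minima is infinite.

The proofs use the fact that the perturbation $\sum_i\delta_i\gamma_i/d_i(x)$ depends on $x$ only through the denominators. They do not cover the model in which only the weights $\delta_i$ are random, and we leave that question open.

## References

[1] Y. Zhang, Z. Li, L. Liu, "A global optimization algorithm for solving generalized linear fractional programming", *Engineering Letters*, vol. 28, 2020.

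[2] A. Charnes, W.W. Cooper, "Programming with linear fractional functionals", *Naval Research Logistics Quarterly*, vol. 9, pp. 181-186, 1962.

[3] H. Konno, Y. Yajima, T. Matsui, "Parametric simplex algorithms for solving a special class of nonconvex minimization problems", *Journal of Global Optimization*, vol. 1, pp. 65-81, 1991.

[4] T. Matsui, "NP-hardness of linear multiplicative programming and related problems", *Journal of Global Optimization*, vol. 9, pp. 113-119, 1996.

[5] R.W. Freund, F. Jarre, "Solving the sum-of-ratios problem by an interior-point method", *Journal of Global Optimization*, vol. 19, pp. 83-102, 2001.

[6] H. Jiao, Y. Shang, "Image space branch-reduction-bound algorithm for globally solving the sum of affine ratios problem", *Journal of Computational Mathematics*, vol. 43, pp. 203-228, 2025.

[7] D. Depetrini, M. Locatelli, "Approximation of linear fractional-multiplicative problems", *Mathematical Programming*, vol. 128, pp. 437-443, 2011.

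[8] S. Mittal, A.S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope", *Mathematical Programming*, vol. 141, pp. 103-120, 2013.

[9] J.E. Spingarn, R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming", *Mathematics of Operations Research*, vol. 4, pp. 425-430, 1979.

[10] J.-P. Dedieu, G. Malajovich, "On the number of minima of a random polynomial", *Journal of Complexity*, vol. 24, pp. 89-108, 2008.

[11] D.A. Spielman, S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM*, vol. 51, pp. 385-463, 2004.

[12] J.A. Kelner, E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization", in *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 2007.

[13] Y. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

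[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[15] E. Hansen, "Global optimization using interval analysis: the multi-dimensional case", *Numerische Mathematik*, vol. 34, pp. 247-270, 1980.

[16] A. Abdelkader, D.M. Mount, "Economical Delone sets for approximating convex bodies", in *Proceedings of the 16th Scandinavian Symposium and Workshops on Algorithm Theory*, 2018.

[17] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Parts I-III", *Journal of Symbolic Computation*, vol. 13, pp. 255-352, 1992.

[18] D. Yarotsky, "Error bounds for approximations with deep ReLU networks", *Neural Networks*, vol. 94, pp. 103-114, 2017.
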